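\documentclass[12pt,leqno]{article}
\usepackage{amsmath,amssymb,theorem}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\operatorname{\mathbb{E}}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\bg}{{\boldsymbol{g}}}
\newcommand{\bh}{{\boldsymbol{h}}}
\newcommand{\br}{{\boldsymbol{r}}}
\newcommand{\bu}{{\boldsymbol{u}}}
\newcommand{\bv}{{\boldsymbol{v}}}
\newcommand{\bG}{{\boldsymbol{G}}}
\newcommand{\bH}{{\boldsymbol{H}}}
\newcommand{\bI}{{\boldsymbol{I}}}
\newcommand{\bJ}{{\boldsymbol{J}}}
\newcommand{\bK}{{\boldsymbol{K}}}
\newcommand{\bL}{{\boldsymbol{L}}}
\newcommand{\bM}{{\boldsymbol{M}}}
\newcommand{\bN}{{\boldsymbol{N}}}
\newcommand{\bR}{{\boldsymbol{R}}}
\newcommand{\bS}{{\boldsymbol{S}}}
\newcommand{\bW}{{\boldsymbol{W}}}
\newcommand{\bZ}{{\boldsymbol{Z}}}
\newcommand{\bDelta}{{\boldsymbol{\Delta}}}
\newcommand{\btheta}{{\boldsymbol{\theta}}}
\newcommand{\bzero}{{\boldsymbol{0}}}
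\newcommand{\cA}{{\mathcal A}}
\newcommand{\cB}{{\mathcal B}}
\newcommand{\cE}{{\mathcal E}}
\newcommand{\cF}{{\mathcal F}}
\newcommand{\cL}{{\mathcal L}}
\newcommand{\cN}{{\mathcal N}}
\newcommand{\cV}{{\mathcal V}}
\newcommand{\cW}{{\mathcal W}}
\newcommand{\cX}{{\mathcal X}}
\newcommand{\cY}{{\mathcal Y}}
\newcommand{\bcW}{{\boldsymbol{\mathcal W}}}
\newcommand{\tcY}{\widetilde{\cY}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\stoch}{\stackrel{\PP}{\longrightarrow}}
\newcommand{\distr}{\stackrel{\mathcal D}{\longrightarrow}}
\newcommand{\distre}{\stackrel{\mathcal D}{=}}
\newcommand{\as}{\stackrel{\mathrm{a.s.}}{\longrightarrow}}
\newcommand{\proofend}{\hfill\mbox{$\Box$}}

\numberwithin{equation}{section}
\theoremstyle{change} \theorembodyfont{\em}
\newtheorem{Lem}{Lemma.}[section]
\newtheorem{Thm}[Lem]{Theorem.}
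\newtheorem{Pro}[Lem]{Proposition.}
\newtheorem{Cor}[Lem]{Corollary.}
\newtheorem{Def}[Lem]{Definition.}
\theorembodyfont{\rm}
\newtheorem{Rem}[Lem]{Remark.}

\begin{document}

\begin{center}
{\bfseries\Large A short proof of local asymptotic quadraticity}\\[2mm]
{\bfseries\Large for the critical Heston model}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Benke and Pap proved that the likelihood ratios of a critical Heston model are locally asymptotically quadratic in the four drift parameters. We give a short proof, in which the volatility is restarted from zero at time $T/\log T$. Up to negligible errors, one half of the score then depends only on the noise before this time, and the other half only on the noise after it. No Laplace transform of a functional of the volatility is needed. The same tools handle the subcritical and supercritical cases; in the latter, the limit law stated earlier has to be corrected.
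\end{abstract}

\section{Introduction}

The model of Heston \cite{Hes} is a standard description of an asset whose volatility is itself random. The volatility $Y$ and the log-price $X$ satisfy
\begin{equation}\label{SDE}
\begin{cases}
\dd Y_t=(a-bY_t)\,\dd t+\sigma_1\sqrt{Y_t}\,\dd W_t,\\
\dd X_t=(\alpha-\beta Y_t)\,\dd t+\sigma_2\sqrt{Y_t}\bigl(\varrho\,\dd W_t+\sqrt{1-\varrho^2}\,\dd B_t\bigr),
\end{cases}\qquad t\geq0,
\end{equation}
driven by a planar standard Wiener process $\bW=(W,B)^\top$. The constants $\sigma_1,\sigma_2>0$ and $\varrho\in(-1,1)$ are known, and so is the initial value $(y_0,x_0)$. The unknown parameter is $\btheta=(a,\alpha,b,\beta)\in\Theta:=(0,\infty)\times\RR^3$, and the path is observed on $[0,T]$ with $T\to\infty$. The model is called subcritical, critical or supercritical according as $b$ is positive, zero or negative. Throughout,
\[
\kappa:=a-\frac{\sigma_1^2}{2}.
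\]

For the Cox--Ingersoll--Ross (CIR) process $Y$ alone, local asymptotic properties go back to Overbeck \cite{Ove}, who left open the critical case with both $a$ and $b$ unknown. Benke and Pap \cite[Theorem 8.1]{BenPap} settled this case for the whole Heston model: if $\kappa>0$ and $b=0$, then local asymptotic quadraticity (LAQ) holds, with rate $\sqrt{\log T}$ for $(a,\alpha)$ and rate $T$ for $(b,\beta)$.

The difficulty lies in the joint limit law of the two halves of the score. In \cite{BenPap}, the coordinates driven by $W$ are taken from Ben Alaya and Kebaier \cite{BenKeb2}, who use the explicit moment generating function of $\bigl(\log Y_T,Y_T,\int_0^TY_s\,\dd s,\int_0^TY_s^{-1}\,\dd s\bigr)$. The coordinates driven by $B$ are then added by a computation with conditional characteristic functions, and the limit is identified through an identity in law of Barczy and Pap \cite{BarPap}. Alfonsi, Kebaier and Rey \cite[Section 3]{AKR} treat critical Wishart processes, which include $Y$, by a change of measure. Their argument also needs an explicit Laplace transform, together with an exponential moment bound. Discrete observations of $Y$ are studied by Ben Alaya, Kebaier and Tran \cite{BKT}.

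We prove the full theorem (see Theorem \ref{Thm_crit}) without these computations, by cutting $[0,T]$ at $\tau=T/\log T$. Since $\log\tau\sim\log T$, the score for $(a,\alpha)$ is essentially determined by time $\tau$. Since $\tau/T\to0$, the score for $(b,\beta)$ hardly changes if $Y$ is restarted from zero at time $\tau$. The two approximations are exactly independent. The first is asymptotically normal, and the law of the second is given by scaling. The only moment of $Y$ that enters is $\EE Y_t=y_0+at$, and $W$ and $B$ are treated together.

The companion results of \cite{BenPap} follow from the same tools. In the subcritical case we get local asymptotic normality (LAN) without an ergodic theorem (see Theorem \ref{Thm_sub}). In the supercritical case we get the failure of LAQ, and local asymptotic mixed normality (LAMN) of a submodel (see Theorem \ref{Thm_super}). Here the four-dimensional limit law in \cite{BenPap} needs a correction (see Remark \ref{Rem_corr}). The proof of the critical case does not depend on the other two.

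The ingredients are classical. The use of It\^o's formula for $\log Y$ comes from the study of Bessel clocks, see Yor and Zani \cite{YorZan}. Ben Alaya and Kebaier \cite{BenKeb1} note that scaling gives the limits of $Y_T/T$ and $T^{-2}\int_0^TY_s\,\dd s$. Cutting the time interval to obtain independence is Anderson's device \cite{And} for explosive autoregressions, and the separation of logarithmic from linear time scales is familiar from Pitman and Yor \cite{PitYor}. Lemmas \ref{Lem_exp}, \ref{Lem_RN} and \ref{Lem_CLT} are standard, and we include their proofs. What we add is the observation that a restart from zero reduces the critical theorem to these facts.

\section{Quadratic likelihood ratios}

We write $\bI_d$ for the identity matrix, $\otimes$ for the Kronecker product and $\cL(\xi)$ for the law of $\xi$. The symbol $\dd\QQ/\dd\PP$ stands for the density of the part of $\QQ$ that is absolutely continuous with respect to $\PP$. Limits are taken as $T\to\infty$ unless stated otherwise. Small horizons play no role, so we assume $T\geq3$, which makes $\log T>1$. For $\bh,\bDelta\in\RR^d$ and $\bJ\in\RR^{d\times d}$, put
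\[
\varphi_\bh(\bDelta,\bJ):=\exp\Bigl\{\bh^\top\bDelta-\frac12\bh^\top\bJ\bh\Bigr\}.
\]
An experiment is a family of probability measures on one measurable space. The next two definitions agree with those in \cite{BenPap}; see also Le Cam and Yang \cite{LeCamYang}.

\begin{Def}
Let $\Theta\subset\RR^d$ be open. The experiments $\{\PP_{\btheta,T}:\btheta\in\Theta\}$, $T\geq3$, are LAQ at $\btheta$ with scaling matrices $\br_T$ if there are statistics $(\bDelta_T,\bJ_T)$, tight under $(\PP_{\btheta,T})_{T\geq3}$, with the following two properties. First,
\begin{equation}\label{LAQ}
\log\frac{\dd\PP_{\btheta+\br_T\bh_T,T}}{\dd\PP_{\btheta,T}}
=\bh_T^\top\bDelta_T-\frac12\bh_T^\top\bJ_T\bh_T+\mathrm{o}_{\PP_{\btheta,T}}(1)
\end{equation}
for all bounded families $(\bh_T)$ with $\btheta+\br_T\bh_T\in\Theta$. Second, for every subsequential limit in law $(\bDelta,\bJ)$ of these statistics, $\bJ$ is almost surely symmetric and positive definite, and
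\begin{equation}\label{mean1}
\EE\varphi_\bh(\bDelta,\bJ)=1
\end{equation}
whenever $\bh$ is a limit of vectors $\bh_k$ with $\btheta+\br_{T_k}\bh_k\in\Theta$ for some $T_k$.

They are LAMN if, in addition, the conditional law of $\bDelta$ given $\bJ$ is always $\cN_d(\bzero,\bJ)$. They are LAN if, moreover, $\bJ$ is non-random.
\end{Def}

\begin{Def}
Experiments $\{\QQ_{\bh,T}:\bh\in\RR^d\}$ converge to $\{\QQ_\bh:\bh\in\RR^d\}$ if, for every $\bh_0$, the finite dimensional distributions of $(\dd\QQ_{\bh,T}/\dd\QQ_{\bh_0,T})_\bh$ under $\QQ_{\bh_0,T}$ converge weakly to those of $(\dd\QQ_\bh/\dd\QQ_{\bh_0})_\bh$ under $\QQ_{\bh_0}$.
\end{Def}

We need only the following special case of Le Cam's third lemma.

\begin{Lem}\label{Lem_exp}
Suppose that
\begin{enumerate}
\item[\rm(i)] \eqref{LAQ} holds with zero remainder, and for each $\bh\in\RR^d$ we have $\btheta+\br_T\bh\in\Theta$ and $\PP_{\btheta+\br_T\bh,T}\ll\PP_{\btheta,T}$ for all large $T$;
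\item[\rm(ii)] under $\PP_{\btheta,T}$, the statistics $(\bDelta_T,\bJ_T)$ are tight and converge in law to $(\bDelta,\bJ)$, where $\bJ$ is almost surely symmetric and positive definite;
\item[\rm(iii)] \eqref{mean1} holds for all $\bh\in\RR^d$.
\end{enumerate}
Then LAQ holds at $\btheta$, and $\{\PP_{\btheta+\br_T\bh,T}:\bh\in\RR^d\}$ converges to $\{\QQ_\bh:\bh\in\RR^d\}$, where $\QQ_\bh$ has density $\varphi_\bh$ with respect to $\cL(\bDelta,\bJ)$. If the conditional law of $\bDelta$ given $\bJ$ is $\cN_d(\bzero,\bJ)$, then {\rm(iii)} is automatic and $\QQ_\bh=\cL(\bDelta+\bJ\bh,\bJ)$.
\end{Lem}

\noindent{\bf Proof.}
LAQ is immediate. Put $\xi_T:=(\bDelta_T,\bJ_T)$, and let $f$ be continuous with $0\leq f\leq1$. Since $f\varphi_\bh$ is continuous and non-negative,
\[
\liminf_{T\to\infty}\int f(\xi_T)\,\dd\PP_{\btheta+\br_T\bh,T}
=\liminf_{T\to\infty}\int(f\varphi_\bh)(\xi_T)\,\dd\PP_{\btheta,T}\geq\int f\,\dd\QQ_\bh .
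\]
The same holds for $1-f$, and $\QQ_\bh$ has mass one by (iii). Hence the law of $\xi_T$ under $\PP_{\btheta+\br_T\bh,T}$ tends to $\QQ_\bh$ for every $\bh$. The likelihood ratios with base $\bh_0$ are given by the continuous functions $\varphi_\bh/\varphi_{\bh_0}$, both for large $T$ and in the limit, so the experiments converge. Finally, $\varphi_\bh(\cdot,\bJ)$ is the density of $\cN_d(\bJ\bh,\bJ)$ with respect to $\cN_d(\bzero,\bJ)$, which gives the last assertion.
\proofend

\section{Heston models}

Let $(\cF_t)_{t\geq0}$ be the augmented filtration of $\bW$. We take the following standard facts for granted; see Ikeda and Watanabe \cite[Chapter IV]{IkeWat}, Revuz and Yor \cite[Chapters IX and XI]{RevYor} and G\"oing-Jaeschke and Yor \cite{GoiYor}. Part (iii) is used only to disprove LAQ in the supercritical case.

\begin{Pro}\label{Pro_CIR}
Let $a>0$, $b\in\RR$ and $y_0\geq0$.
\begin{enumerate}
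\item[\rm(i)] The SDE \eqref{SDE} has a strong solution, and pathwise uniqueness holds, also on stochastic intervals. Further, $Y\geq0$ and $\EE Y_t=\ee^{-bt}y_0+a\int_0^t\ee^{-bs}\,\dd s$.
\item[\rm(ii)] If $\kappa\geq0$, then almost surely $Y_t>0$ for all $t>0$.
\item[\rm(iii)] If $\kappa<0$, $b=0$ and $y_0>0$, then the first zero of $Y$ is distributed as $2y_0/(\sigma_1^2\gamma)$, where $\gamma$ is a standard Gamma variable with shape $1-2a/\sigma_1^2$. In particular, it precedes any given $t>0$ with positive probability.
\end{enumerate}
\end{Pro}

For a non-random $\tau\geq0$, the \emph{restarted process} $Y^{(\tau)}$ vanishes on $[0,\tau]$ and solves the first equation of \eqref{SDE} on $[\tau,\infty)$, with the same $W$. Thus $Y^{(\tau)}_{\tau+\cdot}$ is the strong solution from $0$ driven by $W_{\tau+\cdot}-W_\tau$. By pathwise uniqueness, $Y^{(\tau)}$ and $Y$ stay together once they meet in $[\tau,\infty)$. As both are continuous,
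\begin{equation}\label{order}
0\leq Y^{(\tau)}_t\leq Y_t,\qquad t\geq0 .
\end{equation}

From now on $y_0>0$ and $\kappa\geq0$, unless stated otherwise. Put
\[
A_T:=\int_0^T\frac{\dd s}{Y_s},\quad
C_T:=\int_0^TY_s\,\dd s,\quad
\bM_T:=\int_0^T\frac{\dd\bW_s}{\sqrt{Y_s}},\quad
\bN_T:=\int_0^T\sqrt{Y_s}\,\dd\bW_s .
\]
The first coordinate $M^{(1)}$ of $\bM$ has quadratic variation $A$, and It\^o's formula gives
\begin{equation}\label{Ito}
\log(\ee^{bT}Y_T)-\log y_0=\kappa A_T+\sigma_1M^{(1)}_T .
\end{equation}

\begin{Lem}\label{Lem_clock}
Let $\kappa>0$. If $\log(\ee^{bT}Y_T)/c_T\stoch1$ for some constants $c_T\to\infty$, then $A_T/c_T\stoch1/\kappa$.
\end{Lem}

\noindent{\bf Proof.}
The process $M^{(1)}$ is a Wiener process run with the clock $A$, see \cite[Chapter V]{RevYor}. So, almost surely, it converges on $\{A_\infty<\infty\}$, and $M^{(1)}_T/A_T\to0$ on $\{A_\infty=\infty\}$. The first event is null, because the left side of \eqref{Ito} tends to infinity in probability. Hence the right side of \eqref{Ito} is $(\kappa+\mathrm{o}(1))A_T$ almost surely, and we divide by $c_T$.
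\proofend

\section{Likelihood ratios for Heston models}

Let $\PP_{\btheta,T}$ be the law of $(Y_t,X_t)_{t\in[0,T]}$, and let $\cE_T:=\{\PP_{\btheta,T}:\btheta\in\Theta\}$ with $\Theta=(0,\infty)\times\RR^3$. The noise term in \eqref{SDE} is $\sqrt{Y_t}\,\bL\,\dd\bW_t$, where
\[
\bL:=\begin{bmatrix}\sigma_1&0\\ \sigma_2\varrho&\sigma_2\sqrt{1-\varrho^2}\end{bmatrix}.
\]
Put $\bS:=\bL\bL^\top$ and $\bL^{-\top}:=(\bL^\top)^{-1}=\bS^{-1}\bL$. For a given $\btheta$, the noise term is recovered from the path by subtracting the drift, so $\bM_T$ and $\bN_T$ are statistics.

The next lemma is the usual localization of Girsanov's theorem, compare Cheridito, Filipovi\'c and Yor \cite{CFY}. We allow $y_0=0$ in it, because the critical limit process starts there.

\begin{Lem}\label{Lem_RN}
Let $\btheta\in\Theta$ and $\btheta'=\btheta+(\bu,\bv)\in\Theta$, where $\bu,\bv\in\RR^2$. Suppose either that $y_0>0$ and $\kappa\geq0$, or that $y_0\geq0$ and $\bu=\bzero$. Put $\bg(y):=\bL^{-1}(y^{-1/2}\bu-y^{1/2}\bv)$, omitting the first term if $\bu=\bzero$. Then
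\[
\frac{\dd\PP_{\btheta',T}}{\dd\PP_{\btheta,T}}(Y,X)=\Lambda_T
:=\exp\Bigl\{\int_0^T\bg(Y_s)^\top\dd\bW_s-\frac12\int_0^T\|\bg(Y_s)\|^2\,\dd s\Bigr\}.
\]
Moreover, $\EE\Lambda_T=1$ if $\bu=\bzero$, and $\EE\Lambda_T=\PP_{\btheta',T}(Y>0\text{ on }[0,T])$ otherwise.
\end{Lem}

\noindent{\bf Proof.}
Regard $\rho_n:=\inf\{t:\|\bg(Y_t)\|\geq n\}$ as a functional of the path, with $\|\bg(0)\|:=\infty$ if $\bu\ne\bzero$. The integrand is bounded up to $\rho_n$. By Girsanov's theorem, $\Lambda_{T\wedge\rho_n}\cdot\PP$ is a probability measure under which $(Y,X)$ solves \eqref{SDE} up to time $T\wedge\rho_n$, with parameter $\btheta'$ and a new Wiener process. Uniqueness gives, for every Borel set $D$ of paths on $[0,T]$,
\[
\PP_{\btheta',T}(D\cap\{\rho_n>T\})=\EE\bigl[\Lambda_T\,\mathbf{1}_{D\cap\{\rho_n>T\}}(Y,X)\bigr].
\]
As $n\to\infty$, the sets $\{\rho_n>T\}$ increase to a set $\Gamma$. It contains all paths with $Y\geq0$ if $\bu=\bzero$, and it equals $\{Y>0\text{ on }[0,T]\}$ otherwise. In both cases $\PP_{\btheta,T}(\Gamma)=1$. Hence $\PP_{\btheta',T}(D\cap\Gamma)=\EE[\Lambda_T\mathbf{1}_D(Y,X)]$, and the rest of $\PP_{\btheta',T}$ is singular.
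\proofend

\medskip
Write $\bh=(\bh_1,\bh_2)\in\RR^2\times\RR^2$ and $\bh_1=(h_a,h_\alpha)$. Taking $\bu=p_T\bh_1$ and $\bv=q_T\bh_2$, and using Proposition \ref{Pro_CIR}(ii), we obtain the following.

\begin{Cor}\label{Cor_RN}
Let $\kappa\geq0$ and $\br_T=\diag(p_T,q_T)\otimes\bI_2$. Then \eqref{LAQ} holds with zero remainder for
\begin{equation}\label{DJ}
\bDelta_T=\begin{bmatrix}p_T\bL^{-\top}\bM_T\\ -q_T\bL^{-\top}\bN_T\end{bmatrix},\qquad
\bJ_T=\begin{bmatrix}p_T^2A_T&-p_Tq_TT\\ -p_Tq_TT&q_T^2C_T\end{bmatrix}\otimes\bS^{-1},
\end{equation}
and $\PP_{\btheta+\br_T\bh,T}\ll\PP_{\btheta,T}$ whenever $a+p_Th_a\geq\sigma_1^2/2$.
\end{Cor}

Thus condition (i) of Lemma \ref{Lem_exp} holds if $\kappa>0$ and $p_T\to0$. The subfamilies with $(b,\beta)$ or $(a,\alpha)$ fixed correspond to $\bh_2=\bzero$ or $\bh_1=\bzero$, respectively, and their statistics are the matching blocks of \eqref{DJ}. For the latter subfamily, absolute continuity needs only $\kappa\geq0$. In all cases below, \eqref{DJ} is almost surely continuous in $T\geq3$, so tightness follows from convergence in law.

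\section{Subcritical case}

\begin{Thm}\label{Thm_sub}
Let $a>\sigma_1^2/2$, $b>0$ and $\alpha,\beta\in\RR$. Then $(\cE_T)$ is LAN at $\btheta$ with $\br_T=T^{-1/2}\bI_4$ and information matrix
\[
\bJ=\begin{bmatrix}b/\kappa&-1\\-1&a/b\end{bmatrix}\otimes\bS^{-1},
\]
and $\{\PP_{\btheta+\br_T\bh,T}:\bh\in\RR^4\}$ converges to $\{\cN_4(\bJ\bh,\bJ):\bh\in\RR^4\}$.
\end{Thm}

\noindent{\bf Proof.}
The mean $\EE Y_t$ is bounded, so $\EE\|\bN_T\|^2=\mathrm{O}(T)$. The equation $Y_T=y_0+aT-bC_T+\sigma_1N^{(1)}_T$ therefore gives $C_T/T\stoch a/b$. By \eqref{order}, $Y_T\geq Y_T^{(T-1)}$, a positive variable whose law does not depend on $T$. Together with the bounded mean, this makes $\log Y_T$ tight. Lemma \ref{Lem_clock} with $c_T=bT$ yields $A_T/T\stoch b/\kappa$.

Hence $\bJ_T\stoch\bJ$, which is positive definite since $a>\kappa>0$. As $\bDelta_T$ is a stochastic integral with quadratic variation $\bJ_T$, Lemma \ref{Lem_CLT} gives $\bDelta_T\distr\cN_4(\bzero,\bJ)$. Now apply Lemma \ref{Lem_exp}.
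\proofend

\section{Critical case}

The following is Theorem 8.1 of Benke and Pap \cite{BenPap}.

\begin{Thm}\label{Thm_crit}
Let $a>\sigma_1^2/2$, $b=0$ and $\alpha,\beta\in\RR$. Let $(\cY,\cX)$ be the solution of \eqref{SDE} with parameter $(a,\alpha,0,0)$ and initial value $(0,0)$, driven by a planar standard Wiener process $\bcW$. Let $\bZ_2\sim\cN_2(\bzero,\bI_2)$ be independent of $\bcW$. Then $(\cE_T)$ is LAQ at $\btheta$ with
\[
\br_T=\diag\Bigl(\frac1{\sqrt{\log T}},\frac1T\Bigr)\otimes\bI_2,
\]
and $(\bDelta_T,\bJ_T)\distr(\bDelta,\bJ)$, where
\[
\bDelta=\begin{bmatrix}\kappa^{-1/2}\bL^{-\top}\bZ_2\\[1mm]
\bS^{-1}\begin{bmatrix}a-\cY_1\\ \alpha-\cX_1\end{bmatrix}\end{bmatrix},\qquad
\bJ=\begin{bmatrix}\kappa^{-1}&0\\0&\int_0^1\cY_s\,\dd s\end{bmatrix}\otimes\bS^{-1}.
\]
The experiments $\{\PP_{\btheta+\br_T\bh,T}:\bh\in\RR^4\}$ converge to $\{\QQ_\bh:\bh\in\RR^4\}$, where $\QQ_\bh(D)=\EE[\varphi_\bh(\bDelta,\bJ)\mathbf{1}_D(\bDelta,\bJ)]$.

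The subfamily with $b=0$ and $\beta$ fixed is LAN at $(a,\alpha)$, with scaling matrices $(\log T)^{-1/2}\bI_2$ and information matrix $\bJ^{(1)}=\kappa^{-1}\bS^{-1}$. Its local experiments converge to $\{\cN_2(\bJ^{(1)}\bh_1,\bJ^{(1)}):\bh_1\in\RR^2\}$.
\end{Thm}

\noindent{\bf Proof.}
Put $\tau:=T/\log T$, so that $\tau/T\to0$ and $\log\tau/\log T\to1$.

\smallskip\noindent\emph{Step 1: after time $\tau$.}
Let
\[
\bR_T:=\Bigl(\frac{Y_T}{T},\ \frac1{T^2}\int_0^TY_s\,\dd s,\ \frac1T\int_0^T\sqrt{Y_s}\,\dd\bW_s\Bigr),
\]
and define $\bR_T'$ in the same way with $Y^{(\tau)}$ in place of $Y$. By \eqref{order} and the formula for the mean,
\[
\EE\Bigl[\Bigl(\sqrt{Y_s}-\sqrt{Y_s^{(\tau)}}\Bigr)^2\Bigr]\leq\EE\bigl|Y_s-Y_s^{(\tau)}\bigr|
=\EE Y_s-\EE Y_s^{(\tau)}\leq y_0+a\tau,\qquad s\geq0 .
\]
Put $\varepsilon_T:=(y_0+a\tau)/T\to0$. The first two entries of $\bR_T-\bR_T'$ have $L^1$-norm at most $\varepsilon_T$. By It\^o's isometry, the last has squared $L^2$-norm at most $2\varepsilon_T$. Hence $\bR_T-\bR_T'\stoch\bzero$.

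The process $Y^{(\tau)}_{\tau+(T-\tau)t}/(T-\tau)$, $t\geq0$, is the strong solution of the equation for $\cY$ driven by the Wiener process $(\bW_{\tau+(T-\tau)t}-\bW_\tau)/\sqrt{T-\tau}$. Therefore $\bR_T'$ is independent of $\cF_\tau$ and, with $\lambda:=1-\tau/T\to1$,
\[
\bR_T'\distre\Bigl(\lambda\cY_1,\ \lambda^2\int_0^1\cY_s\,\dd s,\ \lambda\int_0^1\sqrt{\cY_s}\,\dd\bcW_s\Bigr).
\]
So both $\bR_T'$ and $\bR_T$ converge in law to the vector $\bR$ obtained by putting $\lambda=1$ here.

\smallskip\noindent\emph{Step 2: before time $\tau$.}
By Step 1, $Y_T/T\distr\cY_1$, and $\cY_1>0$ almost surely by Proposition \ref{Pro_CIR}(ii). Thus $\log Y_T/\log T\stoch1$, and Lemma \ref{Lem_clock} gives $A_T/\log T\stoch1/\kappa$. Applying this at time $\tau$ as well, we get
\[
\frac{A_\tau}{\log T}\stoch\frac1\kappa,\qquad\frac{A_T-A_\tau}{\log T}\stoch0 .
\]
The quadratic variation of $\bM$ is $A\bI_2$, so Lemma \ref{Lem_CLT} yields
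\[
\frac{\bM_\tau}{\sqrt{\log T}}\distr\kappa^{-1/2}\bZ_2,\qquad
\frac{\bM_T-\bM_\tau}{\sqrt{\log T}}\stoch\bzero .
\]

\smallskip\noindent\emph{Step 3: the joint limit.}
The vector $\bM_\tau$ is $\cF_\tau$-measurable, hence independent of $\bR_T'$. Steps 1 and 2 and Slutsky's lemma give
\[
\Bigl(\frac{\bM_T}{\sqrt{\log T}},\ \frac{A_T}{\log T},\ \bR_T\Bigr)\distr\bigl(\kappa^{-1/2}\bZ_2,\ \kappa^{-1},\ \bR\bigr),
\]
with $\bZ_2$ independent of $\bR$. Insert this into \eqref{DJ}. We have $p_Tq_TT=(\log T)^{-1/2}\to0$, and the equation for $(\cY,\cX)$ shows that
\[
-\bL^{-\top}\int_0^1\sqrt{\cY_s}\,\dd\bcW_s
=-\bS^{-1}\int_0^1\sqrt{\cY_s}\,\bL\,\dd\bcW_s
=\bS^{-1}\begin{bmatrix}a-\cY_1\\ \alpha-\cX_1\end{bmatrix}.
\]
Hence $(\bDelta_T,\bJ_T)\distr(\bDelta,\bJ)$. The matrix $\bJ$ is positive definite because $\cY>0$ on $(0,1]$.

\smallskip\noindent\emph{Step 4: condition \eqref{mean1}.}
Since $\bJ$ is block diagonal, $\varphi_\bh(\bDelta,\bJ)$ is a product of two independent factors. The first has mean one, because $\kappa^{-1/2}\bL^{-\top}\bZ_2\sim\cN_2(\bzero,\bJ^{(1)})$. The second is the variable $\Lambda_1$ of Lemma \ref{Lem_RN} for the process $(\cY,\cX)$, with $\bu=\bzero$ and $\bv=\bh_2$, so it has mean one too.

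Lemma \ref{Lem_exp} now gives the assertions on $(\cE_T)$. Applied to the first blocks of $\bDelta_T$ and $\bJ_T$, it gives those on the subfamily.
\proofend

\section{Supercritical case}

For $b<0$ put $t_*:=-1/b$. Let $\tcY$ solve $\dd\tcY_t=a\,\dd t+\sigma_1\tcY_t^{1/2}\,\dd\cW_t$ with $\tcY_0=y_0$, where $\cW$ is a standard Wiener process, and put
\[
\cA:=\int_0^{t_*}\frac{\dd s}{\tcY_s},\qquad
\cV:=\log\tcY_{t_*}-\log y_0-\kappa\cA .
\]
Let $Z_1\sim\cN_1(0,1)$, $\bZ_2\sim\cN_2(\bzero,\bI_2)$ and $\tcY$ be independent.

\begin{Thm}\label{Thm_super}
Let $a\geq\sigma_1^2/2$, $b<0$, $\alpha,\beta\in\RR$ and $\br_T=\diag(1,\ee^{bT/2})\otimes\bI_2$. Then $(\bDelta_T,\bJ_T)\distr(\bDelta,\bJ)$, where
\[
\bDelta=(\bI_2\otimes\bL^{-\top})\begin{bmatrix}\sigma_1^{-1}\cV\\ \cA^{1/2}Z_1\\ (t_*\tcY_{t_*})^{1/2}\bZ_2\end{bmatrix},\qquad
\bJ=\begin{bmatrix}\cA&0\\0&t_*\tcY_{t_*}\end{bmatrix}\otimes\bS^{-1},
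\]
and $\bJ$ is almost surely positive definite. Condition \eqref{mean1} holds if $a+h_a\geq\sigma_1^2/2$ and fails if $0<a+h_a<\sigma_1^2/2$. The family $(\cE_T)$ is not LAQ at $\btheta$ with these scaling matrices.

The subfamily with $(a,\alpha)$ fixed is LAMN at $(b,\beta)$ with scaling matrices $\ee^{bT/2}\bI_2$. Its local experiments converge to $\{\cL(\bDelta^{(2)}+\bJ^{(2)}\bh_2,\bJ^{(2)}):\bh_2\in\RR^2\}$, where $\bDelta^{(2)}=(t_*\tcY_{t_*})^{1/2}\bL^{-\top}\bZ_2$ and $\bJ^{(2)}=t_*\tcY_{t_*}\bS^{-1}$.
\end{Thm}

\noindent{\bf Proof.}
Put $V_t:=\ee^{bt}Y_t$ and $\psi(t):=\int_0^t\ee^{bs}\,\dd s$, which increases to $t_*$. The formula $\bcW_{\psi(t)}:=\int_0^t\ee^{bs/2}\,\dd\bW_s$ defines a planar standard Wiener process $\bcW=(\cW,\cB)^\top$ on $[0,t_*]$. Let $\tcY$ be driven by this $\cW$. It\^o's formula and a change of time give
\[
V_T=\tcY_{\psi(T)},\qquad A_T=\int_0^{\psi(T)}\frac{\dd s}{\tcY_s},\qquad
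\bM_T=\int_0^{\psi(T)}\tcY_s^{-1/2}\,\dd\bcW_s .
\]
Since $\tcY$ is continuous and positive on $[0,t_*]$,
\begin{equation}\label{as}
(V_T,A_T,\bM_T)\as(\tcY_{t_*},\cA,\bM_\infty),\qquad
\bM_\infty:=\int_0^{t_*}\tcY_s^{-1/2}\,\dd\bcW_s ,
\end{equation}
and $\bJ$ is positive definite. By \eqref{Ito}, the first coordinate of $\bM_\infty$ is $\sigma_1^{-1}\cV$. Given $\tcY$, the second has law $\cN_1(0,\cA)$, because $\cB$ is independent of $\tcY$. Further, $\ee^{bT}C_T=\int_0^T\ee^{b(T-s)}V_s\,\dd s\as t_*\tcY_{t_*}$ and $T\ee^{bT/2}\to0$, so $\bJ_T\as\bJ$.

Now cut at $\tau:=T/2$. The vector $\bG_T:=\int_\tau^T\ee^{b(T-s)/2}\,\dd\bW_s$ is independent of $\cF_\tau$, and its law $\cN_2(\bzero,\psi(T/2)\bI_2)$ tends to $\cN_2(\bzero,t_*\bI_2)$. Each coordinate of $\ee^{bT/2}\bN_T-\sqrt{V_\tau}\,\bG_T$ is a stochastic integral with quadratic variation
\begin{multline*}
\int_0^\tau\ee^{b(T-s)}V_s\,\dd s+\int_\tau^T\ee^{b(T-s)}\bigl(\sqrt{V_s}-\sqrt{V_\tau}\bigr)^2\,\dd s\\
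\leq t_*\Bigl(\ee^{bT/2}\sup_{s\geq0}V_s+\sup_{s\geq\tau}|V_s-V_\tau|\Bigr)\as0,
\end{multline*}
so it tends to zero in probability by Lemma \ref{Lem_CLT}. By \eqref{as}, we may replace $(V_T,A_T,\bM_T)$ by $(V_\tau,A_\tau,\bM_\tau)$, which is independent of $\bG_T$. This proves $(\bDelta_T,\bJ_T)\distr(\bDelta,\bJ)$. Lemma \ref{Lem_exp}, applied to the second blocks, gives the assertions on the subfamily.

Finally, let $a+h_a>0$, and split $\varphi_\bh(\bDelta,\bJ)$ into the factors belonging to $\bh_1$ and $\bh_2$. Given $(\tcY,Z_1)$, the second factor has mean one. The first is distributed as $\Lambda_{t_*}$ in Lemma \ref{Lem_RN}, for the parameter $(a,\alpha,0,0)$ with $\bu=\bh_1$ and $\bv=\bzero$. Hence
\begin{equation}\label{defect}
\EE\varphi_\bh(\bDelta,\bJ)=\PP_{(a+h_a,\alpha+h_\alpha,0,0),t_*}\bigl(Y>0\text{ on }[0,t_*]\bigr).
\end{equation}
By Proposition \ref{Pro_CIR}, this equals one exactly when $a+h_a\geq\sigma_1^2/2$. For $0<a+h_a<\sigma_1^2/2$, the likelihood ratios thus converge in law to a variable with mean less than one. This excludes LAQ for any choice of statistics.
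\proofend

\begin{Rem}\label{Rem_corr}
In Theorem 9.1 of the arXiv version of \cite{BenPap}, the integral $\int_0^{t_*}\tcY_s\,\dd s$ stands in place of $\cA$, and $Z_1$ lacks the factor $\cA^{1/2}$. That statement cannot hold in general. Indeed, by the argument for \eqref{order}, $A_\infty$ is non-increasing in $y_0$, whereas $\EE\int_0^{t_*}\tcY_s\,\dd s=y_0t_*+at_*^2/2$ is strictly increasing in $y_0$.

Both qualitative conclusions of that theorem remain true, but LAQ fails for a different reason. By \eqref{defect}, the vector $\bh=(0,1,0,0)$ used there does satisfy \eqref{mean1}. Mass is lost only for alternatives under which $Y$ can reach zero.
\end{Rem}

\appendix

\vspace*{5mm}
\noindent{\bf\Large Appendix}

\section{A limit theorem for stochastic integrals}

The only central limit theorem used above is the basic one with a non-random limiting variance, see, e.g., Kutoyants \cite[Proposition 1.21]{Kut}.

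\begin{Lem}\label{Lem_CLT}
For each $T$, let $(\bH_T(s))_{s\in[0,T]}$ be a progressively measurable $\RR^{d\times2}$-valued process with almost surely square integrable paths. Suppose that $\int_0^T\bH_T(s)\bH_T(s)^\top\dd s\stoch\bK$ for a non-random matrix $\bK$, possibly zero. Then $\int_0^T\bH_T(s)\,\dd\bW_s\distr\cN_d(\bzero,\bK)$.
\end{Lem}

\noindent{\bf Proof.}
Fix $\bu\in\RR^d$ and put $c:=\bu^\top\bK\bu$. Stop the local martingale $\bu^\top\int_0^\cdot\bH_T(s)\,\dd\bW_s$ when its quadratic variation reaches $c+1$. The probability that this happens by time $T$ tends to zero. Let $m_T$ and $v_T$ be the values at time $T$ of the stopped process and of its quadratic variation. Then $v_T\leq c+1$ and $v_T\stoch c$. The associated complex exponential local martingale is bounded, so $\EE\exp\{\ii m_T+v_T/2\}=1$. Consequently,
\[
\bigl|\ee^{c/2}\EE\ee^{\ii m_T}-1\bigr|\leq\EE\bigl|\ee^{c/2}-\ee^{v_T/2}\bigr|\to0,
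\]
and L\'evy's continuity theorem finishes the proof.
\proofend

\end{document}
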